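\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\dd}{\mathtt{d}}
\newcommand{\ropt}{r_{\mathtt{opt}}}
\newcommand{\tO}{\tilde O}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Prob}{\mathtt{Prob}}

\begin{document}

\title{$k$-Center Clustering with Exactly $z$ Outliers:\\ A $2$-Approximation in Nearly Quadratic Time,\\ and Tight Time Bounds for Discarding More}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how fast {\em $k$-center clustering with $z$ outliers} can be approximated in a metric space of $n$ points. The randomized greedy algorithm of Ding, Huang, Liu, Yu, and Wang reaches the ratio $2$ quickly, but it opens $O(k/\epsilon)$ centers and discards $(1+\epsilon)z$ points. The published polynomial time $2$-approximations that respect both budgets solve linear programs. We give a randomized greedy $2$-approximation with exactly $k$ centers and exactly $z$ outliers that runs in $\tO(n^2)$ time, nearly linear in the size of the distance matrix. If $(1+\epsilon)z$ points may be discarded, we obtain the ratio $2$ with exactly $k$ centers in $\tO(nk^2/(\epsilon^2z))$ time. For $k\ge2$, small $\epsilon\geq 0$, and $z$ between a large multiple of $k$ and $n/10$, we prove that any finite ratio needs $\Omega\big(\min\{kn,nk^2/(\epsilon^2z)\}+\min\{k/\epsilon,z\}^2\big)$ distance queries. Up to logarithmic factors, our $2$-approximations meet this bound whenever $z=\Omega(n)$ or $\epsilon\ge\sqrt{k/z}$, and a larger constant ratio meets it in the whole range.
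\end{abstract}

\section{Introduction}

{\em Clustering} summarizes a data set by a few representatives, and the $k$-center objective judges the summary by its worst served point. A single corrupted record can therefore determine the answer. In {\em $k$-center clustering with outliers}, we are given $n$ points of a metric space and may ignore $z$ of them. The others must be covered by $k$ balls of the smallest possible common radius. For $z=0$, the ratio $2$ is achieved by the algorithms of \citet{G85} and \citet{HS85}, the former in $O(kn)$ time, and a smaller ratio is NP-hard to obtain.

With outliers, each published algorithm gives something up. The greedy algorithm of \citet{CKMN01} takes $O(kn^2\log n)$ time and has the ratio $3$. \citet{CGK16} and \citet{HPST17} achieve the ratio $2$ by rounding a linear program, and \citet{CNS22} use the ellipsoid method to extend this ratio to centers outside the input. We know of no nearly quadratic implementation of these methods; \citet{BDG26} document their cost in practice.

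\citet{DHLYW23} randomize Gonzalez's algorithm instead. Write $\gamma=z/n$. Their main theorem gives the ratio $2$ in $O(kn/\epsilon)$ time, using $O(k/\epsilon)$ centers and $(1+\epsilon)z$ outliers. A sampling variant has the same guarantee in $O(k^2/(\gamma\epsilon^2))$ time. With only $k$ centers, their running time is exponential in $k$. This leaves the question of how much time the ratio $2$ requires with exactly $k$ centers, as the slack $\epsilon$ decreases to $0$.

\subsection{Our Contributions}

We prove three results, which are compared with earlier work in Table~\ref{tab}.

\medskip
\textbf{(1)} We remove both relaxations from the theorem of \citet{DHLYW23}. With exactly $k$ centers and $z$ outliers, the ratio $2$ can be achieved in $O(n^2\log^5n)$ time (Section~\ref{sec-exact}). For small $z$, the time can be reduced to $O(kn)+\tO(k^2z^2)$.

A simple symmetry shows that uniformly random greedy selection covers enough points {\em in expectation}. The difficulty is that the expectation may come from rare runs, so Markov's inequality calls for about $z$ repetitions of a procedure that can itself take quadratic time. Two ideas remove this cost. First, rare runs contribute to the expectation only if they have a large surplus, and such runs can be stopped early. Second, centers chosen from a dense core, with probability proportional to their degrees, keep the instance feasible with constant probability. They leave a sparse graph, on which the repetitions are cheap.

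\medskip
\textbf{(2)} With $(1+\epsilon)z$ outliers, we achieve the ratio $2$ with exactly $k$ centers in $\tO(k^2/(\gamma\epsilon^2))$ time (Section~\ref{sec-sub}). Up to logarithmic factors, this is the sublinear time in which \citet{DHLYW23} open $O(k/\epsilon)$ centers. The bound depends on $n$ only through $\gamma$, and it does not depend on the aspect ratio.

\medskip
\textbf{(3)} In the parameter range of Theorem~\ref{the-lower}, any algorithm with $k$ centers and a finite ratio needs $\Omega(\mathcal T)$ distance queries (Section~\ref{sec-lower}), where
\[
\mathcal T=\min\Big\{kn,\frac{k^2}{\gamma\epsilon^2}\Big\}+\min\Big\{\frac k\epsilon,\,z\Big\}^2 .
\]
For $\epsilon=0$ this means $\mathcal T=kn+z^2$. Hence, when the outliers are a constant fraction of the data, the complexity of $2$-approximation is $\tilde\Theta(\min\{k/\epsilon,n\}^2)$ for every small $\epsilon\ge0$. Result (2) is also nearly optimal for every $\gamma$ once $\epsilon\ge\sqrt{k/z}$. In the remaining range we reach the time $\tO(\mathcal T)$ with the ratio $20$ (Section~\ref{sec-const}), but in general not with the ratio $2$.

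\begin{table}[t]
\centering\small
\begin{tabular}{l|c|c|c|c}
\hline
\textbf{Methods}&\textbf{Ratio}&\textbf{Centers}&\textbf{Outliers}&\textbf{Time}\\ \hline
\citet{CKMN01}&$3$&$k$&$z$&$O(kn^2\log n)$\\
\citet{CGK16}&$2$&$k$&$z$&linear programming\\
\citet{DHLYW23}&$2$&$O(k/\epsilon)$&$(1+\epsilon)z$&$O(kn/\epsilon)$ or $O(k^2/(\gamma\epsilon^2))$\\
\citet{DHLYW23}&$2$&$k$&$(1+\epsilon)z$&$O(kn(1+1/\epsilon)^{k-1})$\\ \hline
Theorem~\ref{the-exact}&$2$&$k$&$z$&$\tO(n^2)$\\
Corollary~\ref{cor-small}&$2$&$k$&$z$&$O(kn)+\tO(k^2z^2)$\\
Theorem~\ref{the-sub}&$2$&$k$&$(1+\epsilon)z$&$\tO(k^2/(\gamma\epsilon^2))$\\
Theorem~\ref{the-const}&$20$&$k$&$(1+\epsilon)z$&$\tO(\mathcal T)$\\
Theorem~\ref{the-lower}&any&$k$&$(1+\epsilon)z$&$\Omega(\mathcal T)$\\ \hline
\end{tabular}
\caption{Bounds for general metrics, with $\gamma=z/n$ bounded away from $1$.}
\label{tab}
\end{table}

\subsection{Other Related Works}

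\textbf{Fast algorithms with outliers.} \citet{BVX19} analyze a greedy sampling rule similar to that of \citet{DHLYW23}, also with bi-criteria guarantees. \citet{FNRS26} implement the randomized greedy algorithms on graphs, where they still need either constant $k$ or $O(k/\epsilon)$ centers. \citet{COP03} reduce the input to a uniform sample of $O(k\log n/(\gamma\epsilon^2))$ points. Just reading the distances within such a sample takes time of order $k^2/(\gamma^2\epsilon^4)$.

\textbf{Lower bounds.} \citet{GR20} prove that $\Omega(k^2/\gamma)$ queries are needed even if $O(z)$ points may be discarded. They also note an $\Omega(z^2)$ bound for the exact budget, using a hidden pair of close points as in \citet{I99}. Our instances build on both constructions and add the dependence on $\epsilon$.

\textbf{Tools.} Threshold graphs go back to \citet{HS85}. Our uniform process is the pivoting algorithm of \citet{ACN08}, and the decay of degrees during such a process is well known \citep{BFS12,ACGMW15}. Keeping the $k$ largest parts of a greedy partition resembles the rounding step of \citet{CGK16} and \citet{HPST17}, where a linear program supplies the order. We also use core peeling \citep{MB83}, median elimination \citep{EMM02}, and parametric search \citep{M83}.

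\section{Preliminaries}

Let $(X,\dd)$ be a metric space with $n$ points, and let $1\le k,z<n$. Our algorithms allow distinct points to be at distance $0$. Evaluating a distance and drawing a uniform point each take $O(1)$ time. We write $\dd(p,E)=\min_{q\in E}\dd(p,q)$.

\begin{definition}[Clustering Cost]
For $E\subseteq X$ and $\epsilon\ge0$, let $\phi_\epsilon(X,E)$ be the least $r\ge0$ such that at most $(1+\epsilon)z$ points $p$ have $\dd(p,E)>r$. The optimal radius is $\ropt=\min_{|E|=k}\phi_0(X,E)$.
\end{definition}

A set of fewer than $k$ centers can be padded without raising its cost. Fix disjoint optimal clusters $C_1,\dots,C_k$, and let $\tau^*\le2\ropt$ be their largest diameter. All our $2$-approximations have cost at most $\tau^*$. So they remain $2$-approximations in $\mathbb R^D$ when the optimal centers may lie anywhere, with the time multiplied by $D$.

For $\tau\ge0$, the graph $G_\tau$ joins the points at distance at most $\tau$. In all our graphs each vertex is adjacent to itself, so $v$ belongs to its neighborhood $N(v)$. A set {\em dominates} the vertices adjacent to it.

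\begin{definition}[Coverable Graph]
A graph is $(k,z)$-coverable if $k$ disjoint cliques, possibly empty, contain all but at most $z$ of its vertices.
\end{definition}

The graph $G_\tau$ is $(k,z)$-coverable for all $\tau\ge\tau^*$. Our task is thus to find, in a coverable graph, $k$ vertices that dominate all but $z$, or all but $(1+\epsilon)z$, vertices. We will estimate sizes by the following form of the Chernoff bound, proved in Appendix~\ref{app-est}.

\begin{claim}\label{cla-est}
Let $\beta,\Lambda>0$, and fix a set of $a$ points out of $n$. Draw $\lceil n\Lambda/\beta\rceil$ independent uniform points, and let $\hat a$ be $n$ times the fraction that fall in the set. Then $|\sqrt{\hat a}-\sqrt a|\le\sqrt\beta$ with probability at least $1-2e^{-\Lambda}$.
\end{claim}

We call $\hat a$ a {\em $\beta$-estimate}, and we call it {\em accurate} if the inequality holds.

\textbf{Organization.} Section~\ref{sec-exact} treats the exact outlier budget, and Section~\ref{sec-sub} the relaxed one. Section~\ref{sec-lower} contains the lower bound.

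\section{Randomized Greedy Algorithms with Exactly $z$ Outliers}\label{sec-exact}

We first analyze a uniform greedy process, and then show how to repeat it cheaply.

\subsection{Uniform Selection at Several Scales}

Let $G$ have a vertex set $V$ of size $n$, and put $U_0=V$. The {\em uniform process} draws $v_1,v_2,\dots$ independently and uniformly from $V$. If $v_t\notin U_{t-1}$, then $U_t=U_{t-1}$. Otherwise $v_t$ becomes a {\em pivot} with the {\em cell} $N(v_t)\cap U_{t-1}$, and $U_t=U_{t-1}\setminus N(v_t)$. The pivots are pairwise non-adjacent, and almost surely their cells eventually partition $V$.

Given a slack $\Delta\in(0,z]$, define
\begin{equation}\label{for-par}
\begin{gathered}
Z=z+\Delta,\qquad J=\Big\lceil\log_2\frac{2Z}{\Delta}\Big\rceil,\qquad g_j=2^{j-1}\Delta,\\
p_j=\frac{\Delta}{4Jg_j},\qquad M_j=\Big\lceil\frac{4kn}{g_j}\ln\frac{16Jkn}{\Delta}\Big\rceil .
\end{gathered}
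\end{equation}
Note that $g_j<Z\le g_J$ for $0\le j<J$. The next lemma is useful because the number of draws $M_j$ shrinks at the same rate as the success probability $p_j$.

\begin{lemma}\label{lem-scale}
Let $G$ be $(k,z)$-coverable with $n>z$. There is an index $0\le j<J$ such that, with probability at least $p_j$, the $k$ largest cells after $M_j$ draws (all cells, if there are fewer) contain at least $n-Z+\frac34g_j$ vertices.
\end{lemma}

\begin{proof}
Run the process forever, and give an empty cell to each vertex that is not a pivot. For adjacent $u$ and $v$,
\[
\Prob[v\text{ is in the cell of }u]=\frac1n\sum_{t\ge0}\Prob[u,v\in U_t],
\]
which is symmetric in $u$ and $v$. Since $u$ lies in exactly one cell, summing over $v$ shows that the cell of $u$ has expected size $1$.

Let $H$ be the union of the $k$ cliques. It contains at most $k$ pivots, and the total size $A$ of their cells has expectation $|H|\ge n-z$. Hence $Y=A-(n-Z)$ satisfies $\Ex[Y]\ge\Delta$ and $Y\le Z\le g_J$. From $g_0+\sum_{i\le j}g_i=g_{j+1}$ we get
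\[
Y\le g_0+\sum_{j<J}g_j\mathbf 1[Y>g_j].
\]
Taking expectations gives $\sum_{j<J}g_j\Prob[Y>g_j]\ge\Delta/2$. So $\Prob[Y>g_j]\ge2p_j$ for some $j$.

Fix this $j$ and put $x=g_j/(4k)<n$. Suppose that a vertex $u\in U_t$ has more than $x$ neighbors in $U_t$. Then each of the first $t$ draws missed the remaining neighbors of $u$, of which there were always more than $x$. This has probability at most $(1-x/n)^t$. The next draw equals $u$ with probability $1/n$. Therefore a cell larger than $x$ is created after draw $M_j$ with probability at most
\[
\sum_{t\ge M_j}(1-x/n)^t\le\frac nx\,e^{-M_jx/n}\le p_j .
\]
With probability at least $p_j$, we thus have $Y>g_j$ and no such cell. The pivots in $H$ that come after draw $M_j$ then contribute at most $kx=g_j/4$ to $A$. The earlier pivots in $H$ give the stated bound.
\end{proof}

\subsection{$2$-Approximation in Nearly Quadratic Time}

For the exact budget we take $\Delta=1/2$. Lemma~\ref{lem-scale} then asks for $\tO(kn)$ draws over all scales and repetitions. The cost of a draw is the degree of the drawn vertex, so it is enough to bring the average degree down to $O(n/k)$.

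The {\em $\delta$-core} of a graph is the largest vertex set $K$ in which every $v\in K$ has $d_K(v):=|N(v)\cap K|\ge\delta$. It is found by repeatedly deleting a vertex of degree less than $\delta$. Algorithm~\ref{alg-exact} selects centers from a core until the core vanishes.

\begin{algorithm}[ht]
\caption{Greedy Selection with Exactly $z$ Outliers}\label{alg-exact}
\textbf{Input:} A graph $G$ on $n$ vertices, and integers $z\ge1$ and $1\le k<n$.
\begin{enumerate}
\item Let $\lambda=n/k$, $\delta=8\lambda$, $U=V$, and $S=\emptyset$.
\item While the $\delta$-core $K$ of $G[U]$ is non-empty, choose $v\in K$ with probability proportional to $d_K(v)$, add $v$ to $S$, and remove $N(v)$ from $U$.
\item If $|U|\le z$, return $S$. Otherwise let $k'=k-|S|$, and take the parameters (\ref{for-par}) for $G[U]$, $k'$, and $\Delta=1/2$.
\item For each $0\le j<J$, repeat the following $\lceil2/p_j\rceil$ times.
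\begin{enumerate}
\item Run the uniform process on $G[U]$ from scratch for $M_j$ draws.
\item If the $k'$ largest cells contain at least $|U|-z$ vertices, return their pivots and $S$.
\end{enumerate}
\end{enumerate}
\textbf{Output} ``failure'' if nothing has been returned.
\end{algorithm}

\begin{theorem}\label{the-exact}
In $O(n^2\log^5n)$ time, one can compute a set $E$ of $k$ centers such that $\phi_0(X,E)\le\tau^*\le2\ropt$ with probability at least $1-1/n$.
\end{theorem}

The main step of the proof is that Step 2 preserves the budgets exactly.

\begin{lemma}\label{lem-core}
Let $G$ be $(k,z)$-coverable. After Step 2, we have $|S|<k$, and $G[U]$ has average degree at most $2\delta$ if it is non-empty. With probability at least $1/4$, it is $(k-|S|,z)$-coverable.
\end{lemma}

\begin{proof}
Every round removes at least $8\lambda$ vertices. After $t$ rounds we therefore have $t\le k/8$ and
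\begin{equation}\label{for-size}
|U|\le\lambda(k-t).
\end{equation}
At the end, the vertices of $G[U]$ can be deleted one by one, each having degree less than $\delta$ when it is deleted. So the degrees sum to at most $2\delta|U|$.

For the analysis, we maintain $k-t$ disjoint cliques inside $U$, starting with those of the hypothesis. Let $H$ be their union, $B=U\setminus H$, and $s=z-|B|$. Initially $s\ge0$, and it suffices that $s\ge0$ at the end. When $v$ is selected, we remove $N(v)$ from every clique and give up one clique.
\begin{itemize}
\item If $v\in H$, we give up the clique of $v$, which has become empty. Then $s$ grows by $|N(v)\cap B|$.
\item If $v\in B$, we give up a smallest clique, whose remaining vertices join $B$. It has at most $\lambda$ vertices by (\ref{for-size}), so the new value of $s$ is at least $s+|N(v)\cap B|-\lambda$.
\end{itemize}
Thus $s$ drops by at most $\lambda$, and it can drop only if $v$ belongs to
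\[
R=\{v\in K\cap B:|N(v)\cap B|<\lambda\}.
\]
Put $W=\sum_{v\in R}d_K(v)$, and let $b(u)=|N(u)\cap R|$ for $u\in K\cap H$. Selecting such a vertex $u$ raises $s$ by at least $b(u)$. Each $v\in R$ has at least $d_K(v)-\lambda\ge\frac78d_K(v)$ neighbors in $K\cap H$, so $\sum_ub(u)\ge\frac78W$. We also have $d_K(u)\ge\max\{\delta,b(u)\}$, and $1-e^{-x}\ge(1-1/e)\min\{x,1\}$ for $x\geq0$. It follows that
\begin{equation}\label{for-gain}
\sum_{u\in K\cap H}d_K(u)\big(1-e^{-b(u)/\delta}\big)\ge\Big(1-\frac1e\Big)\sum_{u\in K\cap H}b(u)\ge0.55\,W .
\end{equation}

Define the non-increasing function $\psi$ by $\psi(s)=\frac34e^{-s/\delta}$ for $s\ge0$, and $\psi(s)=1$ for $s<0$. For $s\ge0$, considering $s\ge\lambda$ and $s<\lambda$ separately gives
\[
\psi(s-\lambda)\le\tfrac43e^{1/8}\psi(s)\le1.52\,\psi(s).
\]
Condition on the past, suppose that $s\ge0$, and let $s'$ be the next value. By (\ref{for-gain}),
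\[
\Ex[\psi(s')]-\psi(s)\le\psi(s)\,\frac{0.52\,W-0.55\,W}{\sum_{v\in K}d_K(v)}\le0 .
\]
So $\psi(s)$ is a super-martingale if we stop it when $s$ becomes negative or Step 2 ends. It starts at no more than $3/4$, and there are fewer than $k$ rounds. Hence $s$ becomes negative with probability at most $3/4$.
\end{proof}

\textbf{Time complexity.} The core only shrinks as $U$ shrinks. We maintain its degrees in $O(n)$ time per deleted vertex, and each selection takes $O(n)$ time. Thus Step 2 and the construction of adjacency lists for $G[U]$ take $O(n^2)$ time.

Step 4 makes at most $\sum_jM_j\lceil2/p_j\rceil=O(kn\log^3n)$ draws. A draw scans at most one adjacency list. That list belongs to a uniform vertex of $U$, so its expected length is at most $16n/k$. Selecting the largest cells and clearing the marks cost no more than the run itself, up to a constant factor. The expected time is therefore $O(n^2\log^3n)$. We abort the algorithm at $100$ times this bound.

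\begin{proof}[Proof of Theorem~\ref{the-exact}]
A set returned by Algorithm~\ref{alg-exact} always has at most $k$ vertices and dominates all but $z$ vertices. Suppose that $G[U]$ is $(k',z)$-coverable and $|U|>z$. By Lemma~\ref{lem-scale}, with probability at least $1-e^{-2}$ the $k'$ largest cells of some run contain more than $|U|-z-\frac12$ vertices. This number is an integer, so the run is accepted. On a $(k,z)$-coverable graph, the algorithm therefore succeeds with probability at least $\frac14(1-e^{-2})-\frac1{100}>\frac15$.

Sort the pairwise distances, including $0$, and perform a binary search on them. At a distance $\tau$, run Algorithm~\ref{alg-exact} on $G_\tau$ independently $O(\log n)$ times, and move down if some run succeeds. With probability at least $1-1/n$, every tested $\tau\ge\tau^*$ succeeds. Since $\tau^*$ is one of the distances, the search then ends with a success at some $\tau\le\tau^*$.
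\end{proof}

\subsection{Linear Time for Small $z$}

When $kz\ll n$, the farthest-point sampling rule of \citet{DHLYW23} can shrink the instance first.

\begin{corollary}\label{cor-small}
In $O(kn+k^2z^2\log^5(2kz))$ time, one can compute $k$ centers $E$ such that $\phi_0(X,E)\le2\ropt$ with probability at least $2/3$.
\end{corollary}

\begin{proof}
Let $m=10kz$. By Theorem~\ref{the-exact}, we may assume $m<n$. Start with $E_0=\emptyset$. For $0\le t\le k$, let $Q_t$ consist of the $m$ points farthest from $E_t$, and let $r_t=\max_{p\notin Q_t}\dd(p,E_t)$, with $r_0=\infty$. For $t<k$, obtain $E_{t+1}$ by adding a uniform point of $Q_t$. This takes $O(kn)$ time, and the $r_t$ are non-increasing. With probability at least $9/10$, all added points lie in optimal clusters. Assume so.

While $r_t>\tau^*$, the added point lies in a cluster that $E_t$ does not meet. If all clusters are met, then $r_t\le\tau^*$. So there is a first $t^*\le k$ with $r_{t^*}\le\tau^*$, and $E_t$ meets $t$ clusters for all $t\le t^*$.

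For $\tau\ge r_t$, the {\em test $(t,\tau)$} considers the subgraph of $G_\tau$ on $\{p:\dd(p,E_t)>\tau\}\subseteq Q_t$. It runs Algorithm~\ref{alg-exact} on this subgraph $O(\log m)$ times with $k-t$ centers. The cases of no centers, or of at least as many centers as vertices, are decided directly. A success, together with $E_t$, gives a solution of cost at most $\tau$. If $t\le t^*$ and $\tau\ge\tau^*$, the subgraph is $(k-t,z)$-coverable. We make $O(\log m)$ tests, so with probability at least $9/10$ all tests on coverable subgraphs succeed.

Perform a binary search over the tests $(t,r_t)$, counting $t=0$ as a success. It finds a success at some $t'$ such that either $t'=k$ or $t'+1$ fails. If $t'\ge t^*$, we have a solution of cost at most $\tau^*$. Otherwise $t'+1=t^*$, since no smaller index fails.

If $t'<k$, fix $t=t'+1$ and perform a second binary search over $\tau\ge r_t$. Its candidates are $r_t$, the distances within $Q_t$, and the values $\dd(p,E_t)$ for $p\in Q_t$. When $t=t^*$, the largest candidate not exceeding $\tau^*$ gives the same subgraph as $\tau^*$, so the search ends at or below it. We return the successful solution with the smallest $\tau$.
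\end{proof}

\section{Sublinear Time Algorithms with $(1+\epsilon)z$ Outliers}\label{sec-sub}

We now take $\Delta=\epsilon z$ in (\ref{for-par}). A run at scale $j$ only needs to be evaluated up to an error of order $g_j$. So the scales that need many repetitions can use small samples. Put $\ell=2k/(\gamma\epsilon)$. Until Section~\ref{sec-const}, $\tO$ hides powers of $\log\ell$.

\begin{theorem}\label{the-sub}
Let $\epsilon\in(0,1]$. In $\tO(k^2/(\gamma\epsilon^2))$ time, one can compute a set $E$ of $k$ centers such that $\phi_\epsilon(X,E)\le\tau^*\le2\ropt$ with probability at least $9/10$.
\end{theorem}

\subsection{The Algorithm for a Fixed Radius}

Given an ordered list of vertices, assign each dominated vertex to its first neighbor in the list. For the list of all pivots, this reproduces the cells of the uniform process, so we keep the word ``cell''. Deleting members of a list only enlarges the cells of the others. The {\em value} of a list is the total size of its $k$ largest cells.

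Comparing all pivots with one large sample would be too slow. Algorithm~\ref{alg-sub} halves the list repeatedly instead, and enlarges the sample as the list shrinks. The next claim, proved in Appendix~\ref{app-half}, bounds the loss in one step.

\begin{claim}\label{cla-half}
Suppose that a list has value at least $n-Z$ and that we have accurate $\beta$-estimates of its cell sizes. Keeping the $P'\ge k$ members with the largest estimates lowers its value by at most $4k\sqrt{Z\beta/P'}+4k\beta$.
\end{claim}

\begin{algorithm}[ht]
\caption{Greedy Selection in Sublinear Time}\label{alg-sub}
\textbf{Input:} Adjacency queries to a graph $G$; parameters $k,z,\epsilon,\Lambda$.

Let $\Delta=\epsilon z$ and $T=\lceil\log_2M_0\rceil$. For each $0\le j<J$, perform $\lceil2/p_j\rceil$ independent trials with $g=g_j$.
\begin{enumerate}
\item Make $M_j$ draws of the uniform process, and list the pivots in order.
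\item While the list has length $P>k$:
\begin{enumerate}
\item Let $P'=\max\{k,\lceil P/2\rceil\}$ and $\beta=\min\big\{\frac{g^2P'}{1024k^2T^2Z},\frac{g}{32kT}\big\}$.
\item Compute $\beta$-estimates of all cell sizes from one fresh sample, and keep the $P'$ members with the largest estimates.
\end{enumerate}
\item Let $\beta=g^2/(64Z)$, and compute a fresh $\beta$-estimate $\hat u$ of the number of vertices not dominated by the list. Accept the list if $\sqrt{\hat u}\le\sqrt Z-\sqrt\beta$.
\end{enumerate}
\textbf{Output} an accepted list, if there is one.
\end{algorithm}

\begin{lemma}\label{lem-test}
For each constant $c$, there is a procedure that runs in $\tO(k^2/(\gamma\epsilon^2))$ time on any graph and makes its adjacency queries in $O(\log\ell)$ adaptive rounds. With probability at least $1-\ell^{-c}$, both of the following hold.
\begin{itemize}
\item[(i)] A returned set has at most $k$ vertices and dominates all but $(1+\epsilon)z$ vertices.
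\item[(ii)] If the graph is $(k,z)$-coverable, a set is returned.
\end{itemize}
\end{lemma}

\begin{proof}
\textbf{Quality.} Suppose that all estimates are accurate. If an accepted list leaves $u$ vertices undominated, then $\sqrt u\le\sqrt{\hat u}+\sqrt\beta\le\sqrt Z$, which gives (i).

Call a trial {\em good} if its initial list has value at least $n-Z+\frac34g$. On a coverable graph, some trial is good with probability at least $1-e^{-2}$, by Lemma~\ref{lem-scale}. Step 2 has at most $T$ iterations. By Claim~\ref{cla-half} and induction, each iteration of a good trial loses at most $g/(4T)$, and the value stays above $n-Z$. The final list thus leaves $u\le Z-g/2$ vertices undominated. In Step 3,
\[
\sqrt u\le\sqrt Z-\frac{g}{4\sqrt Z}=\sqrt Z-2\sqrt\beta,
\]
so the list is accepted.

\textbf{Time complexity.} Assume that the graph is coverable, and let $P_0$ be the number of pivots in a trial. Each clique contains at most one pivot. Since $g<Z\le2z$,
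\[
\Ex[P_0]\le k+\gamma M_j=\tO(kz/g).
\]
In Step 1 we process the draws in batches. The first batch is draw $1$, and the others consist of draws $m+1,\dots,\min\{2m,M_j\}$ for $m=1,2,4,\dots$. One round compares a batch with the earlier pivots and so finds its draws in $U_m$. A second round compares those draws with the whole batch, which determines the new pivots. The expected number of the batch's draws in $U_m$ is at most
\[
m\,\Ex|U_m|/n\le\sum_{t<m}\Ex|U_t|/n\le\Ex[P_0].
\]
So Step 1 uses $O(T)$ rounds and expected time $O(M_j\Ex[P_0])=\tO(k^2nz/g^2)$.

We take $\Lambda=O(\log\ell)$, and we note that $T=O(\log\ell)$. An iteration of Step 2 uses one round. As $P\le2P'$, its time is
\[
O\big(P\lceil n\Lambda/\beta\rceil\big)=\tO\big(k^2nz/g^2+P_0kn/g\big),
\]
which is $\tO(k^2nz/g^2)$ in expectation. Step 3 uses one round and $\tO(knz/g^2)$ time. There are $\tO(g_j/\Delta)$ trials at scale $j$, and all trials can share their rounds. The total expected time is $\tO(k^2nz/\Delta^2)=\tO(k^2/(\gamma\epsilon^2))$.

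\textbf{Amplification.} Run $O(\log\ell)$ independent copies of Algorithm~\ref{alg-sub} side by side. Abort each at ten times the above bound, whether or not the graph is coverable. On a coverable graph, a copy finishes and has a good trial with probability at least $1-e^{-2}-\frac1{10}>\frac12$. The total number of estimates is at most polynomial in $\ell$. By Claim~\ref{cla-est}, suitable constants in $\Lambda$ and in the number of copies give the stated probability.
\end{proof}

\subsection{When the Radius Is Not Given}

We cannot afford to sort all the distances. The small number of rounds lets us use parametric search \citep{M83} instead. Some care is needed because the procedure may also succeed at radii below $\tau^*$.

\begin{proof}[Proof of Theorem~\ref{the-sub}]
We prove the statement with $2\epsilon$ in place of $\epsilon$ in the cost, which suffices after rescaling.

Simulate the procedure of Lemma~\ref{lem-test} on the unknown graph $G_{\tau^*}$. In each round, sort the queried distances and locate $\tau^*$ among them by binary search. The distance $0$ is known to be at most $\tau^*$. To compare a distance $r>0$ with $\tau^*$, make an independent call of the procedure on the graph that joins the pairs at distance {\em strictly less} than $r$. Declare ``$r>\tau^*$'' exactly when this call returns a set. There are $O(\log^2\ell)$ such calls. Let $\mathcal E$ collect the sets returned by them and by the simulation.

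For large $c$, with probability at least $0.95$, properties (i) and (ii) hold for all these calls and for the true run on $G_{\tau^*}$ with the random bits of the simulation. In this event $\mathcal E$ contains a set $E^*$ with $\phi_\epsilon(X,E^*)\le\tau^*$. Indeed, if all declarations are right, the simulation is the true run. Otherwise (ii) shows that a call with $r\le\tau^*$ returned a set, and by (i) this set will do.

It remains to choose a member of $\mathcal E$. Let $Z'=(1+2\epsilon)z$ and $2\sqrt\beta=\sqrt{Z'}-\sqrt Z$, so that $\beta=\Theta(\epsilon^2z)$. From one fresh sample, let $\hat u(E,r)$ be the $\beta$-estimate of the number of points farther than $r$ from $E$. Let $r(E)$ be the least $r\ge0$ with $\sqrt{\hat u(E,r)}\le\sqrt Z+\sqrt\beta$. We return a set minimizing $r(E)$, which takes $\tO(k/(\gamma\epsilon^2))$ further time.

With probability at least $0.95$, the sample is accurate for the set $\{p:\dd(p,E^*)>\tau^*\}$ and for all the sets $\{p:\dd(p,E)\ge\phi_{2\epsilon}(X,E)\}$ with $E\in\mathcal E$. The first set has at most $Z$ points, so $r(E^*)\le\tau^*$. Each of the others has more than $Z'$ points unless $\phi_{2\epsilon}(X,E)=0$. In both cases $r(E)\ge\phi_{2\epsilon}(X,E)$. The returned set therefore satisfies $\phi_{2\epsilon}(X,E)\le r(E)\le r(E^*)\le\tau^*$.
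\end{proof}

\begin{remark}
We may merge repeated draws and replace each sample larger than $n$ by an exact count. A trial then takes $\tO(M_j+n(k+\Ex[P_0]))=\tO(knz/g)$ expected time, for a total of $\tO(kn/\epsilon)$. So the algorithm is within logarithmic factors of both bi-criteria running times of \citet{DHLYW23}.
\end{remark}

\subsection{A Constant Ratio for Every $\epsilon$}\label{sec-const}

The next result shows that our lower bound has the right form for all parameters. Here $\tO$ hides powers of $\log n$.

\begin{theorem}\label{the-const}
Let $z\le n/2$ and $\epsilon\in[0,1]$. In $\tO(\mathcal T)$ time, one can compute $k$ centers $E$ such that $\phi_\epsilon(X,E)\le20\ropt$ with probability at least $2/3$.
\end{theorem}

\begin{proof}
In view of Theorem~\ref{the-sub}, it suffices to achieve the time $\tO(kn+\min\{k/\epsilon,z\}^2)$. The main theorem of \citet{DHLYW23}, applied with slack $1$, finds $O(k)$ centers in $O(kn)$ time such that, with probability at least $0.98$, all but $2z$ points are within $2\ropt$ of them. Move the $n-2z$ closest points onto their nearest centers. The new instance has $O(k)$ weighted locations and $2z$ unmoved points. The images of the $C_i$ have diameter at most $6\ropt$. Moving the points back adds at most $2\ropt$ to the cost of a solution.

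\textbf{Case (i): $\epsilon<k/z$.} We use the algorithm of \citet{CKMN01}. Given $r$, it takes $k$ times a ball of radius $r$ with the most unmarked points, and marks the concentric ball of radius $3r$. It leaves at most $z$ points unmarked whenever $r$ is at least the optimal radius, which is at most $6\ropt$ here. We update the weights of all balls whenever a location is marked, so one value of $r$ takes $O((k+z)^2)$ time. A binary search gives a final cost of at most $18\ropt+2\ropt$.

\textbf{Case (ii): $\epsilon\ge k/z$.} The proof of Theorem~\ref{the-sub} uses only that $G_{\tau^*}$ is coverable. On the new instance it gives a cost of at most $6\ropt$, hence $8\ropt$ in the end. We speed it up in two ways.

First, Step 1 of Algorithm~\ref{alg-sub} compares all pairs of distinct drawn locations in one round. The expected number of these pairs is $O((k+\gamma M_j)^2)$. Second, every estimate counts the weighted locations exactly and samples only from the $2z$ unmoved points. This replaces $n$ by $2z$ in the sample sizes, at a cost of $O(k)$ extra comparisons per list member. Accuracy is preserved because $|\sqrt{x+y}-\sqrt{x+y'}|\le|\sqrt y-\sqrt{y'}|$ for $x,y,y'\ge0$.

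A trial now takes $\tO(kn/g+k^2z^2/g^2)$ expected time, and we lower the abort threshold accordingly. Since $\Delta\ge1$, the total is $\tO(kn/\Delta+k^2z^2/\Delta^2)=\tO(kn+k^2/\epsilon^2)$.
\end{proof}

\section{The Lower Bound}\label{sec-lower}

In this section the algorithm sees the metric only through distance queries, and all other computation is free. It has to output only the centers.

\begin{theorem}\label{the-lower}
There is a constant $c>0$ with the following property. Let $k\ge2$, $k/c\le z\le n/10$, $0\le\epsilon\le c$, and $\alpha\ge1$. Suppose that an algorithm makes at most $Q$ queries and, on each $n$-point metric, returns $k$ centers $E$ with $\phi_\epsilon(X,E)\le\alpha\ropt$ with probability at least $2/3$. Then $Q=\Omega(\mathcal T)$.
\end{theorem}

Our instances partition $X$ into {\em classes}. Distinct points are at distance $1$ if they share a class, and at distance $\alpha+1$ otherwise. A class is {\em hit} if it contains a returned center, and {\em missed} if not. If some $k$ classes contain all but $z$ points, then $\ropt\le1$. In that case, the classes missed by a correct output contain at most $(1+\epsilon)z$ points. We take $c\le1/100$ and prove the two terms of $\mathcal T$ separately.

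\begin{lemma}
$Q=\Omega(\min\{k/\epsilon,z\}^2)$.
\end{lemma}

\begin{proof}
Let $h=k-1$ and $m=2+\lfloor2\epsilon z/h\rfloor$, so that $hm\le4cz$. Partition $X$ uniformly at random into $z$ singletons, $h$ small classes of size $m$, and one large class. The large class has more than $2z$ points, so a correct output hits it. If the output hits $w$ small classes, it hits at most $h-w$ singletons, and so it misses at least $z+(h-w)(m-1)$ points. Since $m-1>2\epsilon z/h$, correctness forces $w\ge h/2$. Hence some fixed small class $C$ is hit with probability at least $1/3$.

Consider the run, with the same random bits, on the instance in which $C$ is broken into singletons. Given this instance and this run, $C$ is a uniform $m$-subset of the $z+m$ singletons. The run queries two distinct points of $C$ with probability at most $Qm^2/z^2$. It returns a point of $C$ with probability at most $km/z\le8c$. If neither happens, the original run is identical and misses $C$. Therefore $Q\ge(\frac13-8c)z^2/m^2$, and $z/m=\Omega(\min\{k/\epsilon,z\})$.
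\end{proof}

For the other term, we hide pairs of classes of nearly equal size among large classes. The algorithm must find the larger class of most pairs.

\begin{lemma}
$Q=\Omega(\min\{kn,k^2/(\gamma\epsilon^2)\})$.
\end{lemma}

\begin{proof}
Increasing $\epsilon$ only weakens the requirement on the algorithm. So we may assume $c_0\sqrt{k/z}\le\epsilon\le1/100$ for a large constant $c_0$, provided that $c$ is small. It then suffices to prove $Q=\Omega(k^2/(\gamma\epsilon^2))$, since this bound is $\Omega(kn)$ at the left endpoint.

\textbf{The instance.} Let $h=\lfloor k/2\rfloor$, $\mu=(1-\epsilon)z/h$, and $\mu'=\mu+60\epsilon z/h$. Choose independent uniform signs $\sigma_1,\dots,\sigma_h$. Each point independently receives one of $k$ labels. Each of the {\em split} labels $1,\dots,h$ has probability $(\mu+\mu')/n\le3\gamma/h$, and the other $k-h$ labels share the remaining probability equally. As $h\le k-h\le2h$ and $z\le n/10$, every label has probability at most $1/h$, and every unsplit label has probability at least $\mu'/n$.

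A point with split label $i$ also receives a sign, which equals $\sigma_i$ with probability $\mu'/(\mu+\mu')$. Each unsplit label forms one class. The split label $i$ forms a {\em heavy} class with sign $\sigma_i$ and a {\em light} class with the other sign. Their expected sizes are $\mu'$ and $\mu$.

\textbf{A correct output reveals most signs.} Let
\[
\xi=\sum_{C\text{ light}}\big||C|-\mu\big|+\sum_{C\text{ not light}}\max\{0,\mu'-|C|\}.
\]
Each term has expectation at most $\sqrt{\mu'}$. This follows from the variance for light and heavy classes, and from stochastic domination for the others. So $\Ex[\xi]=O(\sqrt{kz})$, and $\xi\le\epsilon z$ with probability at least $0.99$ if $c_0$ is large. In this event the light classes contain at most $z$ points, and so $\ropt\le1$.

There are $k+h$ classes, so at least $h$ are missed. If $w$ of the missed classes are not light, the missed classes contain at least $h\mu+w(\mu'-\mu)-\epsilon z$ points. A correct output thus has $w\le h/20$. It misses at least $h-w$ light classes, so it hits at most $w$ of them.

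Now guess $\sigma_i=+$ exactly when the class with label $i$ and sign $+$ is hit. Each wrong guess comes from a missed heavy class or a hit light class. So at most $2w\le h/10$ guesses are wrong. Overall, the expected fraction of right guesses is at least $0.99\cdot\frac23\cdot0.9>0.59$.

\textbf{Few signs are observed.} Call a point {\em exposed} once it is queried together with another point of the same split label. Fix a point $x$. Condition on the $\sigma_i$, the random bits of the algorithm, and the labels and signs of all other points. Let $y_1,\dots,y_q$ be the points compared with $x$, in order, in the run where $x$ is made a singleton. The true run agrees with that run at least until $x$ is compared with a point of its own label.

It follows that $x$ can be exposed only if its label is a split label of some $y_t$. This has probability at most $\min\{q,h\}\cdot3\gamma/h$. On the other hand, the true run reaches the query $(x,y_t)$ with probability at least $1-(t-1)/h$. So it makes at least $\min\{q,h\}/2$ queries involving $x$ in expectation. Consequently,
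\[
\Prob[x\text{ is exposed}]\le\frac{6\gamma}{h}\,\Ex[\text{number of queries involving }x].
\]
Let $F_i$ be the number of exposed points with label $i$. Removing the conditioning and summing over $x$ gives $\sum_i\Ex[F_i]\le12\gamma Q/h$.

\textbf{Many signs must be observed.} Reveal all labels and random bits in advance, and reveal the sign of a point when it becomes exposed. This information determines the run. Each revealed sign with label $i$ is a fresh toss of a coin that shows $\sigma_i$ with probability between $\frac12$ and $\frac12+15\epsilon$. The other observations have conditional laws that do not depend on $\sigma_i$, given the other $\sigma_{i'}$.

By the chain rule, the Kullback--Leibler divergence between the transcripts under $\sigma_i=+$ and $\sigma_i=-$ is $O(\epsilon^2\Ex[F_i\mid\sigma_i=+])=O(\epsilon^2\Ex[F_i])$. By Pinsker's inequality, the guess for $\sigma_i$ is right with probability at most $\frac12+O(\epsilon\sqrt{\Ex[F_i]})$. Averaging over $i$ and using concavity, we obtain
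\[
0.09\le O\Big(\epsilon\sqrt{12\gamma Q/h^2}\Big).
\]
Hence $Q=\Omega(k^2/(\gamma\epsilon^2))$.
\end{proof}

The two lemmas together prove Theorem~\ref{the-lower}.

\section{Future Work}

The main remaining question is whether the ratio $2$ can be achieved in $\tO(\mathcal T)$ time when $z\ll n$ and $\epsilon\ll\sqrt{k/z}$. For the exact budget, our upper bound is $\tO(kn+\min\{n,kz\}^2)$, while the lower bound is $\Omega(kn+z^2)$. It would also be interesting to derandomize Theorem~\ref{the-exact}. We have not optimized the logarithmic factors or tested the algorithms experimentally.

\appendix

\section{Proof of Claim~\ref{cla-est}}\label{app-est}

The case $a=0$ is trivial. Otherwise, let $m=\lceil n\Lambda/\beta\rceil$. The number $B$ of draws in the set is binomial with mean $\nu=ma/n$. The Chernoff bound states that $\Prob[B\ge x]$ for $x\ge\nu$, and $\Prob[B\le x]$ for $0\le x\le\nu$, are at most $\exp(-(x\ln\frac x\nu-x+\nu))$. From $\ln y\le y-1$ with $y=\sqrt{\nu/x}$, we get
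\[
x\ln\frac x\nu-x+\nu\ge(\sqrt x-\sqrt\nu)^2,
\]
and this extends to $x=0$ by continuity. So $|\sqrt B-\sqrt\nu|\le\sqrt\Lambda$ with probability at least $1-2e^{-\Lambda}$. Multiplying by $\sqrt{n/m}\le\sqrt{\beta/\Lambda}$ proves the claim.

\section{Proof of Claim~\ref{cla-half}}\label{app-half}

Fix $k$ members with the largest cells, and suppose that $w$ of them are deleted. If $w=0$, nothing is lost. Otherwise, $P'-k+w\ge w$ of the kept members lie outside these $k$. Before the deletion, their cells have total size at most $Z$, so the smallest has size $a\le Z/(P'-k+w)$.

No deleted member has a larger estimate than the owner of this cell. So each deleted cell has size at most $(\sqrt a+2\sqrt\beta)^2$. Replace the $w$ deleted members by $w$ of these kept members, each with a cell of size at least $a$. The loss is at most
\[
w\big(4\sqrt{a\beta}+4\beta\big)\le\frac{4w\sqrt{Z\beta}}{\sqrt{P'-k+w}}+4k\beta\le4k\sqrt{Z\beta/P'}+4k\beta,
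\]
because $w/\sqrt{P'-k+w}$ increases with $w$ and $w\le k$. Reassigning the vertices after the deletion can only enlarge the kept cells.

\begin{thebibliography}{99}\small

\bibitem[Ahn et al.(2015)]{ACGMW15} K.~J. Ahn, G.~Cormode, S.~Guha, A.~McGregor, and A.~Wirth. Correlation clustering in data streams. In {\em ICML}, 2015.

\bibitem[Ailon et al.(2008)]{ACN08} N.~Ailon, M.~Charikar, and A.~Newman. Aggregating inconsistent information: ranking and clustering. {\em Journal of the ACM}, 55(5), 2008.

\bibitem[Bhardwaj et al.(2026)]{BDG26} R.~Bhardwaj, R.~Dabas, and N.~Gupta. OverclusterDRG: a deterministic, LP-free heuristic for robust $k$-center. arXiv:2611.18931, 2026.

\bibitem[Bhaskara et al.(2019)]{BVX19} A.~Bhaskara, S.~Vadgama, and H.~Xu. Greedy sampling for approximate clustering in the presence of outliers. In {\em NeurIPS}, 2019.

\bibitem[Blelloch et al.(2012)]{BFS12} G.~E. Blelloch, J.~T. Fineman, and J.~Shun. Greedy sequential maximal independent set and matching are parallel on average. In {\em SPAA}, 2012.

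\bibitem[Chakrabarty et al.(2016)]{CGK16} D.~Chakrabarty, P.~Goyal, and R.~Krishnaswamy. The non-uniform $k$-center problem. In {\em ICALP}, 2016.

\bibitem[Chakrabarty et al.(2022)]{CNS22} D.~Chakrabarty, M.~Negahbani, and A.~Sarkar. Approximation algorithms for continuous clustering and facility location problems. In {\em ESA}, 2022.

\bibitem[Charikar et al.(2001)]{CKMN01} M.~Charikar, S.~Khuller, D.~M. Mount, and G.~Narasimhan. Algorithms for facility location problems with outliers. In {\em SODA}, 2001.

\bibitem[Charikar et al.(2003)]{COP03} M.~Charikar, L.~O'Callaghan, and R.~Panigrahy. Better streaming algorithms for clustering problems. In {\em STOC}, 2003.

\bibitem[Ding et al.(2023)]{DHLYW23} H.~Ding, R.~Huang, K.~Liu, H.~Yu, and Z.~Wang. Randomized greedy algorithms and composable coreset for $k$-center clustering with outliers. arXiv:2301.02814, 2023. Preliminary version by Ding, Yu, and Wang in {\em ESA}, 2019.

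\bibitem[Even-Dar et al.(2002)]{EMM02} E.~Even-Dar, S.~Mannor, and Y.~Mansour. PAC bounds for multi-armed bandit and Markov decision processes. In {\em COLT}, 2002.

\bibitem[Forster et al.(2026)]{FNRS26} S.~Forster, Y.~Nazari, R.~Rao K.~N., and A.~Skarlatos. Faster randomized and deterministic $k$-clustering on graphs. arXiv:2607.07615, 2026.

\bibitem[Gonzalez(1985)]{G85} T.~F. Gonzalez. Clustering to minimize the maximum intercluster distance. {\em Theoretical Computer Science}, 38, 1985.

\bibitem[Grunau and Rozho\v{n}(2020)]{GR20} C.~Grunau and V.~Rozho\v{n}. Adapting $k$-means algorithms for outliers. arXiv:2007.01118, 2020.

\bibitem[Harris et al.(2017)]{HPST17} D.~G. Harris, T.~Pensyl, A.~Srinivasan, and K.~Trinh. A lottery model for center-type problems with outliers. arXiv:1710.00287, 2017.

\bibitem[Hochbaum and Shmoys(1985)]{HS85} D.~S. Hochbaum and D.~B. Shmoys. A best possible heuristic for the $k$-center problem. {\em Mathematics of Operations Research}, 10(2), 1985.

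\bibitem[Indyk(1999)]{I99} P.~Indyk. Sublinear time algorithms for metric space problems. In {\em STOC}, 1999.

\bibitem[Matula and Beck(1983)]{MB83} D.~W. Matula and L.~L. Beck. Smallest-last ordering and clustering and graph coloring algorithms. {\em Journal of the ACM}, 30(3), 1983.

\bibitem[Megiddo(1983)]{M83} N.~Megiddo. Applying parallel computation algorithms in the design of serial algorithms. {\em Journal of the ACM}, 30(4), 1983.

\end{thebibliography}

\end{document}
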